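\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vol}{\mathrm{Vol}^{d-1}}
\newcommand{\err}{\mathrm{err}}

\title{A Short Proof and a Correction of the Regret Expansion for Enhanced Nearest Neighbor Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crowdsourced labels are cheap but noisy. The enhanced nearest neighbor classifier (ENN) of Duan, Qiao and Cheng debiases each worker's labels before averaging them, and their main theorem expands its regret into a variance term and a squared bias term. That theorem is false as stated: the variance contribution of a worker with sensitivity $a$ and specificity $b$ must be multiplied by $\{1-(a-b)^2\}/(a+b-1)^2$. We give a counterexample, and a short, self-contained proof of the corrected expansion for the same distributions and a larger class of weights. The proof conditions on distances and couples the label noise near the decision boundary to a single random variable. It needs no normal approximation, exponential inequality or tube formula. Samworth's expansion for weighted nearest neighbors follows as a special case.
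\end{abstract}

\section{Introduction}\label{sec:intro}
Large training sets are often labeled by a crowd of imperfect workers. A standard model describes each worker by two error rates, one for each class \citep{DS79,R10}. When the rates are known, an affine transformation of a noisy label is unbiased for the true one; \citet{N13} use this device for general loss functions. \citet{DQC22} combine it with weighted nearest neighbors (WNN) to obtain the enhanced nearest neighbor classifier (ENN). Their main result, Theorem~1 of that paper, is an expansion of the regret of ENN with exact constants.

Expansions of this kind were obtained by \citet{HPS08} for the $k$NN classifier and by \citet{S12} for WNN. Later work treats stability \citep{SQC16}, distributed data \citep{DQC18}, unbounded features \citep{CBS20} and label noise \citep{CFS20}. The proofs of \citet{S12}, \citet{CBS20} and \citet{DQC22}, which are the closest to our subject, follow a common plan. They expand the mean and the variance of the regression estimate, discard the outside of a shrinking tube around the decision boundary by Hoeffding's inequality, and use the geometry of that tube to integrate a quantitative normal approximation.

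Our first contribution is a proof that avoids most of this work. To first order, the regret depends on the estimation error only through its second moment, so the shape of its distribution need not be found. We replace the label noise by one sum of independent variables that does not depend on the query point and whose variance is known exactly. The positions of the neighbors are handled one at a time by the triangle inequality, so no covariances are computed. One fourth-moment bound then controls both the points far from the boundary and the passage to the limit near it.

Our second contribution is a correction. Debiasing restores the mean of a label but increases its variance, and the expansion of \citet{DQC22} omits this increase. Their statement therefore cannot be proved as printed. We prove the version with the correct variance, which reduces to their formula when all workers are experts. For $k$NN with a single worker whose two error rates are equal, the missing factor was already found by \citet{CFS20}.

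Several ingredients come from earlier work. The conditional independence of labels sorted by a covariate is a basic fact about induced order statistics \citep{B74}; \citet{BCK26} study their approximation by an i.i.d.\ sample. The reduction of neighbor distances to uniform order statistics is standard \citep{BD15}. The interpretation of excess risk as a mean squared error integrated over the boundary is made precise by \citet{Q17} for kernel estimates of density level sets, and a form of the identity \eqref{eq:square} below appears in \citet{SQC16}. What we add is their combination with the coupling and the moment bound.

The paper thus provides:\\
(1) A proof of the regret expansion for ENN from textbook probability and calculus.\\
(2) The correct variance term, with examples showing that the original statement fails.\\
(3) The removal of two of the five conditions on the weights and of the moment condition on the features.

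Section~\ref{sec:pre} fixes the model. Section~\ref{sec:ENN} states the expansion, Section~\ref{sec:quality} compares it with the original claim, and Section~\ref{sec:disc} concludes. All proofs are in the Supplementary Materials below.

\section{Preliminaries}\label{sec:pre}
Let $(X,Y)\in\mathbb R^d\times\{0,1\}$ follow the ground truth distribution, with $X\sim\bar P$ and $\eta(x)=\PP(Y=1\mid X=x)$. There are $s$ workers. Worker $j$ supplies $n_j$ i.i.d.\ pairs $(X_i^j,Y_i^j)$ with $X_i^j\sim\bar P$, and the $s$ samples are independent. Put $N=\sum_jn_j$ and $n_*=\min_jn_j$. Worker $j$ has sensitivity $a^j$ and specificity $b^j$, so that
\begin{equation}\label{eq:model}
\PP(Y_i^j=1\mid X_i^j=x)=p_j(\eta(x)),\qquad p_j(\mu)=1-b^j+\theta_j\mu,\qquad \theta_j=a^j+b^j-1.
\end{equation}
We assume $\theta_j>0$. An expert is a worker with $a^j=b^j=1$.

The Bayes classifier is $\phi^*(x)=\one\{\eta(x)\ge1/2\}$. The regret of a classifier $\widehat\phi$ is its expected excess misclassification probability over a compact region $\cR$. Conditioning on the test point gives
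\begin{equation}\label{eq:regret}
\Reg(\widehat\phi)=\int_{\cR}|2\eta(x)-1|\,\PP\{\widehat\phi(x)\ne\phi^*(x)\}\,d\bar P(x).
\end{equation}
The restriction to $\cR$ follows \citet{S12}. Both this restriction and the independence of the samples are in force in the proof of \citet{DQC22}.

Given a query $x$, sort a sample of size $n$ by Euclidean distance to $x$, breaking ties by index, and let $Y_{(1)},\dots,Y_{(n)}$ be the sorted labels. A weight vector $\bw$ has nonnegative entries summing to one. The WNN classifier is $\one\{\sum_iw_iY_{(i)}\ge1/2\}$, and we write $\widehat\phi^0_{N,\bw}$ for its oracle version, trained on $N$ expert labels. Let $\alpha_i=i^{1+2/d}-(i-1)^{1+2/d}$. Assumptions (A1)--(A4) are listed in Appendix~\ref{sec:ass}. The constants $B_1>0$ and $B_2\ge0$, and the conditions (w.1)--(w.5) that define the weight class $W_{n,\beta}$, are in Appendix~\ref{sec:def}.

\begin{pro}\label{pro:WNN}
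(Regret of WNN; \citealp{S12}) Suppose that (A1)--(A4) hold and $B_2>0$, and fix $\beta\in(0,1/2)$. As $N\to\infty$, uniformly over $\bw\in W_{N,\beta}$,
\[
\Reg(\widehat\phi^0_{N,\bw})=\Big[B_1\sum_{i=1}^Nw_i^2+B_2\Big(\sum_{i=1}^N\frac{\alpha_iw_i}{N^{2/d}}\Big)^2\Big]\{1+o(1)\}.
\]
\end{pro}

We use neither this result nor any estimate from its proof. It is the case of one expert in Theorem~\ref{thm:main}.

\section{Regret of enhanced crowdsourcing classification}\label{sec:ENN}
Give worker $j$ a weight vector $\bw_j=(w_{j,i})_{i=1}^{n_j}$ and the vote $W_j=n_j/N$. ENN sorts each worker's sample separately, debiases the labels, and thresholds their weighted average:
\[
\tilde Y^j_{(i)}=\frac{Y^j_{(i)}+b^j-1}{\theta_j},\qquad
\widehat S(x)=\sum_{j=1}^sW_j\sum_{i=1}^{n_j}w_{j,i}\tilde Y^j_{(i)},\qquad
\widehat\phi^E(x)=\one\{\widehat S(x)\ge1/2\}.
\]
By \eqref{eq:model}, the enhanced label of a training point at $x$ has mean $\eta(x)$. If $\eta(x)=1/2$, its variance is $p_j(1/2)\{1-p_j(1/2)\}/\theta_j^2=\kappa_j/4$, where
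\begin{equation}\label{eq:kappa}
\kappa_j=\frac{1-(a^j-b^j)^2}{(a^j+b^j-1)^2}=1+\frac{2a^j(1-a^j)+2b^j(1-b^j)}{\theta_j^2}.
\end{equation}
Thus $1\le\kappa_j\le\theta_j^{-2}$, and $\kappa_j=1$ only for an expert. The variance and the bias of $\widehat S$ are measured by
\[
v=\sum_{j=1}^s\kappa_jW_j^2\sum_{i=1}^{n_j}w_{j,i}^2,\qquad
t=\sum_{j=1}^sW_j\sum_{i=1}^{n_j}\frac{\alpha_iw_{j,i}}{n_j^{2/d}}.
\]

\begin{theorem}\label{thm:main}
(Regret of ENN) Suppose that (A1)--(A4) hold, and fix $\beta\in(0,1/2)$ and $\theta\in(0,1]$. As $n_*\to\infty$,
\begin{equation}\label{eq:main}
\Reg(\widehat\phi^E)=B_1v+B_2t^2+o(v+t^2),
\end{equation}
uniformly over the number of workers, their sample sizes, all qualities with $\theta_j\ge\theta$, and all weights satisfying (w.1)--(w.3). In particular, this covers all $\bw_j\in W_{n_j,\beta}$. If $B_2>0$, then with the same uniformity
\begin{equation}\label{eq:mult}
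\Reg(\widehat\phi^E)=(B_1v+B_2t^2)\{1+o(1)\}.
\end{equation}
\end{theorem}

\begin{remark}
For a fixed set of workers, the condition on quality is just $a^j+b^j>1$; the constant $\theta$ matters only when the crowd changes with $N$. The number of workers may grow arbitrarily fast. The proof also applies unchanged to any deterministic votes $W_j\ge0$ summing to one.
\end{remark}

Write $r=(v+t^2)^{1/2}$. The proof has three steps:\\
(1) ENN disagrees with $\phi^*$ at $x$ with probability at most $Cr^4/|\eta(x)-1/2|^4$;\\
(2) near the boundary, $\widehat S(x)-\eta(x)$ has the law of $\xi+A(x)t+o_P(r)$, where $A$ is a fixed function and $\xi$ has mean $0$, has variance $v/4$, and does not depend on $x$;\\
(3) dominated convergence turns \eqref{eq:regret} into an integral of $\E\{\xi+A(x)t\}^2$ over the boundary.

\section{Effect of worker quality}\label{sec:quality}
Let $v_0=\sum_jW_j^2\sum_iw_{j,i}^2$. Theorem~1 of \citet{DQC22} asserts that, under (A1)--(A4), for $a^j+b^j>1$ and $\bw_j\in W_{n_j,\beta}$,
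\begin{equation}\label{eq:claimed}
\Reg(\widehat\phi^E)=(B_1v_0+B_2t^2)\{1+o(1)\}.
\end{equation}
The factors $\kappa_j$ are lost in the proof of their Lemma~2, which computes the variance of an enhanced label with mean $\mu$ as $\mu-\mu^2$. That formula is valid for labels in $\{0,1\}$, whereas the two values of an enhanced label are $1/\theta_j$ apart. Theorem~\ref{thm:main} determines when the omission matters.

\begin{corollary}\label{cor:compare}
(Comparison with the Oracle) In the setting of Theorem~\ref{thm:main}, let $B_2>0$.

\noindent(i) Formula \eqref{eq:claimed} holds along a sequence of crowds and weights if and only if $v-v_0=o(v_0+t^2)$. In particular, it holds when all workers are experts.

\noindent(ii) Fix the workers, let $n_j/N\to\lambda_j>0$, and put $\bar\kappa=\sum_j\lambda_j\kappa_j$. Let
\[
K^*=\Big(\frac{dB_1}{4B_2}\Big)^{d/(d+4)}N^{4/(d+4)}.
\]
If worker $j$ puts equal weights on $\lceil W_jK^*\rceil$ neighbors, then the regret of ENN divided by that of the oracle $\lceil K^*\rceil$NN classifier tends to $(d+4\bar\kappa)/(d+4)$. This limit exceeds one unless all workers are experts.
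\end{corollary}

Part (ii) uses the tuning that \citet{DQC22} propose for matching the oracle. It attains the oracle rate, but with a larger constant.

Formula \eqref{eq:mult} differs from \eqref{eq:claimed} in the factors $\kappa_j$ and in the proviso $B_2>0$. Neither can be dropped.

\begin{pro}\label{pro:counter}
(Counterexamples) Let $d=1$ and let $X$ be uniform on $\cR=[-1,1]$. Take one worker with $n$ observations and equal weights on $k$ neighbors. In both cases below, (A1)--(A4) hold and the weights lie in $W_{n,1/20}$ for large $n$.

\noindent(i) If $\eta(x)=1/2+x/4+x^2/8$, $a^1=b^1=3/4$ and $k=\lceil n^{1/2}\rceil$, then $B_2>0$ and
\[
\Reg(\widehat\phi^E)/(B_1v_0+B_2t^2)\to4.
\]
(ii) If $\eta(x)=1/2+x/4+x^4/8$, $a^1=b^1=1$ and $k=\lceil n^{19/20}\rceil$, then $B_2=0$ and the same ratio tends to infinity.
\end{pro}

The second example concerns only the form of the remainder. When $B_2=0$, a higher-order bias can dominate the variance, even for expert labels. The additive form \eqref{eq:main}, which is also the form used by \citet{CBS20}, remains valid.

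\section{Discussions}\label{sec:disc}
The last step of the proof uses nothing about nearest neighbors beyond the tail bound \eqref{eq:tail} and the limit \eqref{eq:limit}. It may therefore shorten regret calculations for other plug-in rules. We have treated known worker quality only. We make no claim about the procedures of \citet{DQC22} that estimate $a^j$ and $b^j$; their regret should be compared with \eqref{eq:main} and needs a separate analysis.

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\Roman{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\begin{center}\Large\bf Supplementary Materials\end{center}

\subsection{Appendix 1: Assumptions (A1)--(A4)}\label{sec:ass}
These are the assumptions of \citet{S12} and \citet{DQC22}. Let $B_\delta(x)$ be the closed ball of radius $\delta$ about $x$, and let $a_d$ be the volume of the unit ball.

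(A1) $\cR\subset\mathbb R^d$ is a compact manifold of dimension $d$, with boundary $\partial\cR$.

(A2) The decision boundary $\cS=\{x\in\cR:\eta(x)=1/2\}$ is nonempty. On some open set $O_0\supset\cS$, both class-conditional distributions have $C^2$ Lebesgue densities. For some open set $O\supset\cR$, the function $\eta$ is continuous at each point of $O\setminus O_0$.

(A3) For some $C_0>0$ and all small $\delta>0$, we have $\bar P(B_\delta(x))\ge C_0a_d\delta^d$ for every $x\in\cR$. Also, $\|X\|$ has a finite moment of some positive order; we do not use this.

(A4) $\nabla\eta$ does not vanish on $\cS$, and the gradient of $\eta|_{\partial\cR}$ does not vanish on $\cS\cap\partial\cR$.

\medskip
Let $f$ be the density of $\bar P$ on $O_0$. Where $f>0$, the function $\eta$ is given by Bayes' formula and is $C^2$. By (A3), $f\ge C_0$ on $\cR\cap O_0$. Hence $\eta$ is continuous at every point of $\cR$, the set $\cS$ is compact, and $|\eta-1/2|$ is bounded away from zero on the part of $\cR$ outside any neighborhood of $\cS$. By (A4) and the implicit function theorem, $\cS$ is a $(d-1)$-dimensional manifold whose boundary $\cS\cap\partial\cR$ is null for the surface measure $\Vol$. For $d=1$, this is counting measure and $\cS\cap\partial\cR$ is empty.

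\subsection{Appendix 2: Definitions of $A(x)$, $B_1$, $B_2$ and $W_{n,\beta}$}\label{sec:def}
With $\Delta$ the Laplacian, define
\[
A=\frac{\nabla\eta^T\nabla f+\frac12f\Delta\eta}{(d+2)a_d^{2/d}f^{1+2/d}},\qquad
B_1=\int_{\cS}\frac{f}{4\|\nabla\eta\|}\,d\Vol,\qquad
B_2=\int_{\cS}\frac{fA^2}{\|\nabla\eta\|}\,d\Vol.
\]
The function $A$ is continuous near $\cS$. It equals the function $a^0$ of \citet{DQC22}, because $\int_{\|y\|\le1}y_1^2\,dy=a_d/(d+2)$.

Let $k_2=\lceil n^{1-\beta}\rceil$. The class $W_{n,\beta}$ consists of the weight vectors of length $n$ such that
\begin{itemize}
\item[(w.1)] $\sum_iw_i^2\le n^{-\beta}$;
\item[(w.2)] $(n^{-2/d}\sum_i\alpha_iw_i)^2\le n^{-\beta}$;
\item[(w.3)] $\sum_{i>k_2}w_i\le(n^{-2/d}\sum_i\alpha_iw_i)/\log n$;
\item[(w.4)] $\sum_{i>k_2}w_i^2\le(\sum_iw_i^2)/\log n$;
\item[(w.5)] $\sum_iw_i^3\le(\sum_iw_i^2)^{3/2}/\log n$.
\end{itemize}
For worker $j$, these conditions are read with $n=n_j$.

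\subsection{Proof of Theorem~\ref{thm:main}}
We use three elementary lemmas, proved in Section~\ref{sec:lemmas}. Constants $C$ depend only on the ground truth distribution, $\cR$ and $\theta$, and $\|\cdot\|_4$ denotes the $L^4$ norm.

Take any sequence of admissible crowds and weights with $n_*\to\infty$; we suppress its index. For the uniform statement, it suffices to prove \eqref{eq:main} along a subsequence. Index the neighbors by $l=(j,i)$, and put $\omega_l=W_jw_{j,i}$ and $q_l=\alpha_in_j^{-2/d}$. Then
\[
\sum_l\omega_l=1,\qquad \sum_l\omega_lq_l=t,\qquad \sum_l\omega_l^2\le\sum_l\kappa_j\omega_l^2=v.
\]
By (w.1) and (w.2), $r^2=v+t^2\le(\theta^{-2}+1)n_*^{-\beta}\to0$.

Let $F_x$ be the distribution function of $\|X-x\|$ and $F_x^{-1}$ its quantile function. Define the $[0,1]$-valued functions
\[
m_x(\rho)=\E\{\eta(X)\mid\|X-x\|=\rho\},\qquad g_x(u)=m_x(F_x^{-1}(u)).
\]
For each $j$, let $U_{j,1}\le\dots\le U_{j,n_j}$ be a sorted uniform sample from $(0,1)$. Let the $V_l$ be further uniform variables, with the $s$ samples and all the $V_l$ mutually independent. For $\mu\in[0,1]$, set
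\[
\varepsilon_l(\mu)=\theta_j^{-1}\big[\one\{V_l\le p_j(\mu)\}-p_j(\mu)\big].
\]
These variables are centered and bounded by $1/\theta$ in absolute value. Moreover,
\begin{equation}\label{eq:eps}
\E\,\varepsilon_l(1/2)^2=\kappa_j/4,\qquad \E\{\varepsilon_l(\mu)-\varepsilon_l(1/2)\}^2\le|\mu-1/2|/\theta,
\end{equation}
where the inequality holds because the two indicators differ with probability $\theta_j|\mu-1/2|$. By Lemma~\ref{lem:rep}, for each $x$,
\begin{equation}\label{eq:rep}
\widehat S(x)-\eta(x)\overset{d}{=}
\underbrace{\sum_l\omega_l\{g_x(U_l)-\eta(x)\}}_{D(x)}+\underbrace{\sum_l\omega_l\,\varepsilon_l(g_x(U_l))}_{M(x)}.
\end{equation}
Equality in law for each $x$ is enough, since \eqref{eq:regret} involves only $\err(x):=\PP\{\widehat\phi^E(x)\ne\phi^*(x)\}$.

\medskip\noindent{\it Step 1: A tail bound.}
Given the $U_l$, the terms of $M(x)$ are independent and centered. Expanding the fourth power gives
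\begin{equation}\label{eq:fourth}
\E M(x)^4\le3\theta^{-4}\Big(\sum_l\omega_l^2\Big)^2\le Cv^2.
\end{equation}
Let $x\in\cR\setminus\cS$. A disagreement with $\phi^*$ at $x$ requires $|D(x)+M(x)|\ge|\eta(x)-1/2|$. By Lemma~\ref{lem:radial}(ii), this implies
\[
|M(x)|+C\sum_l\omega_lU_l^{2/d}\ge\tfrac12|\eta(x)-1/2|.
\]
By \eqref{eq:fourth}, Minkowski's inequality and Lemma~\ref{lem:order}(i), the left side has $L^4$ norm at most $C(\sqrt v+t)\le Cr$. Markov's inequality yields
\begin{equation}\label{eq:tail}
\err(x)\le\frac{Cr^4}{|\eta(x)-1/2|^4},\qquad x\in\cR\setminus\cS.
\end{equation}

\medskip\noindent{\it Step 2: Coupling near the boundary.}
Put $\xi=\sum_l\omega_l\,\varepsilon_l(1/2)$. Let $x$ vary along the sequence, with $x\to x_0\in\cS$. We claim that
\begin{equation}\label{eq:couple}
\E|D(x)-A(x)t|=o(t),\qquad \E\{M(x)-\xi\}^2=o(r^2).
\end{equation}
Call $l=(j,i)$ \emph{far} if $i>\lceil n_j^{1-\beta}\rceil$. All other indices satisfy $i/n_j\le2n_*^{-\beta}$. For any fixed positive integer $I$,
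\begin{equation}\label{eq:weights}
\sum_{l\text{ far}}\omega_l\le\frac{t}{\log n_*},\qquad
\sum_{l:\,i\le I}\omega_lq_l\le n_*^{-\beta/2}I^{1+2/d}\sum_jW_jn_j^{-2/d}=o(t).
\end{equation}
The first bound follows from (w.3). The second uses $w_{j,i}\le n_*^{-\beta/2}$, from (w.1), and then $t\ge\sum_jW_jn_j^{-2/d}$, from $\alpha_i\ge1$.

With the bounded function $\delta$ of Lemma~\ref{lem:order}(ii), we eventually have
\[
\E|D(x)-A(x)t|\le\sum_l\omega_lq_l\,\delta(i,n_j).
\]
Given $\epsilon>0$, choose $I$ so that $\delta(i,n)\le\epsilon$ whenever $I<i\le n/I$. By \eqref{eq:weights} and $q_l\le3$, the far indices and those with $i\le I$ contribute $o(t)$. The others eventually contribute at most $\epsilon t$. This proves the first claim.

For the second, condition on the $U_l$ and apply \eqref{eq:eps}, followed by Lemmas~\ref{lem:radial}(ii) and~\ref{lem:order}(i):
\[
\E\{M(x)-\xi\}^2\le\theta^{-1}\sum_l\omega_l^2\,\E|g_x(U_l)-1/2|
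\le C|\eta(x)-1/2|\,v+C\sum_l\omega_l^2q_l.
\]
The first term is $o(v)$. In the last sum, the far indices contribute at most $3(t/\log n_*)^2$ and the others at most $Cn_*^{-2\beta/d}v$. This proves \eqref{eq:couple}.

Now $\xi$ has mean $0$ and variance $v/4$, and $\E\xi^4\le Cv^2$ as in \eqref{eq:fourth}. By tightness, we may pass to a subsequence along which $t/r\to\tau$ and $\xi/r$ converges in law to some $\zeta$. This subsequence does not depend on $x$. Since the fourth moments of $\xi/r$ are bounded, its first two moments converge, so $\E\zeta=0$ and $\E\zeta^2=(1-\tau^2)/4$. By \eqref{eq:rep} and \eqref{eq:couple}, whenever $x\to x_0\in\cS$,
\begin{equation}\label{eq:limit}
\frac{\widehat S(x)-\eta(x)}{r}\overset{d}{\longrightarrow}Z(x_0):=\zeta+\tau A(x_0),\qquad
\E Z(x_0)^2=\frac{1-\tau^2}{4}+\tau^2A(x_0)^2.
\end{equation}

\medskip\noindent{\it Step 3: Dominated convergence.}
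Near each point of $\cS$, some partial derivative of $\eta$, say $\partial_d\eta$, is bounded away from zero. By the inverse function theorem, $x\mapsto(x_1,\dots,x_{d-1},\eta(x)-1/2)$ maps a neighborhood of that point diffeomorphically onto a bounded open box. Call its inverse $\Psi$. Take finitely many continuous functions $\chi\ge0$, each compactly supported in one such neighborhood, whose sum is at most $1$ and equals $1$ near $\cS$. By \eqref{eq:tail}, inserting this sum in \eqref{eq:regret} changes the regret by $O(r^4)$.

Fix one $\chi$, and let $H=\one_{\cR}\,\chi f/|\partial_d\eta|$, a bounded function. The substitution $x=\Psi(y,rz)$ gives
\begin{equation}\label{eq:chart}
\frac1{r^2}\int_{\cR}\chi\,|2\eta-1|\,\err\,d\bar P
=\int\!\!\int2|z|\,\err(\Psi(y,rz))\,H(\Psi(y,rz))\,dz\,dy.
\end{equation}
The integrand is read as zero when $(y,rz)$ is outside the box, and there is no $y$ when $d=1$. The variable $y$ ranges over a bounded set. By \eqref{eq:tail}, the integrand is at most $C|z|\min(1,z^{-4})$, which is integrable.

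For almost every $y$, the point $x_0=\Psi(y,0)$ is not in $\partial\cR$, so $H(\Psi(y,rz))\to H(x_0)$. This limit is zero unless $x_0\in\cS$. If $x_0\in\cS$, write $Z=Z(x_0)$. By \eqref{eq:limit}, for all but countably many $z$, the probability $\err(\Psi(y,rz))$ tends to $\PP(Z<-z)$ if $z>0$, and to $\PP(Z>-z)$ if $z<0$. Whatever the law of $Z$,
\begin{equation}\label{eq:square}
\int_0^\infty2z\,\{\PP(Z<-z)+\PP(Z>z)\}\,dz=\E Z^2.
\end{equation}
The surface element of the graph $y\mapsto\Psi(y,0)$ is $d\Vol=(\|\nabla\eta\|/|\partial_d\eta|)\,dy$. Dominated convergence, first in $z$ and then in $y$, therefore shows that \eqref{eq:chart} tends to
\[
\int_{\cS}\chi(x_0)\,\frac{f(x_0)}{\|\nabla\eta(x_0)\|}\,\E Z(x_0)^2\,d\Vol(x_0).
\]
Summing over $\chi$ and using \eqref{eq:limit}, we obtain
\[
\frac{\Reg(\widehat\phi^E)}{r^2}\longrightarrow B_1(1-\tau^2)+B_2\tau^2=\lim\frac{B_1v+B_2t^2}{r^2}.
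\]
This is \eqref{eq:main}. If $B_2>0$, then $B_1v+B_2t^2\ge\min(B_1,B_2)r^2$, and \eqref{eq:mult} follows. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:compare}}
By \eqref{eq:mult},
\[
\frac{\Reg(\widehat\phi^E)}{B_1v_0+B_2t^2}=\Big\{1+\frac{B_1(v-v_0)}{B_1v_0+B_2t^2}\Big\}\{1+o(1)\},
\]
which gives (i). In (ii), the weights of both classifiers satisfy (w.1)--(w.3) for large $N$ when $\beta<1/(d+4)$. Since $\sum_{i\le k}\alpha_i=k^{1+2/d}$, ENN has $v\sim\bar\kappa/K^*$ and $t\sim(K^*/N)^{2/d}$. The oracle has the same values with $\bar\kappa$ replaced by $1$. The definition of $K^*$ gives $B_2(K^*/N)^{4/d}=dB_1/(4K^*)$. Hence the ratio of regrets tends to $(\bar\kappa+d/4)/(1+d/4)$, and the last assertion follows from \eqref{eq:kappa}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pro:counter}}
In both examples, $\cS=\{0\}$, $f=1/2$ and $\eta'(0)=1/4$. Thus (A1)--(A4) hold with $O_0=(-1/2,1/2)$, and $B_1=1/2$. Also $v_0=1/k$ and $t=(k/n)^2$. For $\beta=1/20$ and large $n$, we have $n^\beta\le k\le k_2$, $t^2\le n^{-\beta}$ and $k\ge\log^2n$. These imply (w.1)--(w.5).

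(i) Here $A(0)=1/24$, so $B_2>0$. Since $\kappa_1=4$ and $t^2=o(1/k)$, Theorem~\ref{thm:main} gives $\Reg(\widehat\phi^E)\sim2/k$, whereas $B_1v_0+B_2t^2\sim1/(2k)$.

(ii) Here $A(0)=0$, so $B_2=0$. For $|x|\le1/2$ and $0<u\le1/2$, we have $F_x(u)=u$ and
\[
g_x(u)=\tfrac12\{\eta(x+u)+\eta(x-u)\}\ge\eta(x)+u^4/8.
\]
By Lemma~\ref{lem:order}(i), with probability tending to one, $U_{1,\lceil k/2\rceil}\ge k/(4n)$ and $U_{1,k}\le1/2$. On that event, $D(x)\ge h:=\{k/(4n)\}^4/16$ for all $|x|\le1/2$. As $h$ is of order $n^{-1/5}$, \eqref{eq:fourth} gives $\|M(x)\|_4\le Ck^{-1/2}=o(h)$. For $x\in[-h,0)$, we have $|x|/8\le1/2-\eta(x)\le h/4$. Hence $\err(x)\to1$ uniformly on this interval, and \eqref{eq:regret} gives $\Reg(\widehat\phi^E)\ge\{1-o(1)\}h^2/16$. This bound is of order $n^{-2/5}$, while $B_1v_0$ is of order $n^{-19/20}$. \hfill$\blacksquare$

\subsection{Lemmas}\label{sec:lemmas}
The notation is that introduced at the start of the proof of Theorem~\ref{thm:main}.

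\begin{lemma}\label{lem:rep}
For each $x$, the array $(\tilde Y^j_{(i)})_{j,i}$ has the same law as $\big(g_x(U_l)+\varepsilon_l(g_x(U_l))\big)_l$.
\end{lemma}
\noindent Proof of Lemma~\ref{lem:rep}: Condition on all the distances $\rho_i^j=\|X_i^j-x\|$. The observations are independent and $p_j$ is affine, so the labels are conditionally independent Bernoulli variables with means $p_j(m_x(\rho_i^j))$. The sorting depends only on the distances, even when there are ties. Hence the sorted labels are conditionally independent with means $p_j(m_x(\rho^j_{(i)}))$. The sorted distances have the joint law of $(F_x^{-1}(U_l))_l$. The sorted labels therefore have the joint law of $(\one\{V_l\le p_j(g_x(U_l))\})_l$. Subtract $1-b^j$ and divide by $\theta_j$. \hfill$\blacksquare$

\begin{lemma}\label{lem:radial}
There are a compact neighborhood $\cK$ of $\cS$, versions of the $m_x$, and a bounded nondecreasing function $\gamma$ with $\gamma(0+)=0$, such that for $0<u<1$:

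\noindent(i) $|g_x(u)-\eta(x)-(1+2/d)A(x)u^{2/d}|\le\gamma(u)u^{2/d}$ for $x\in\cK$;

\noindent(ii) $|g_x(u)-\eta(x)|\le\frac12|\eta(x)-1/2|+Cu^{2/d}$ for $x\in\cR\cup\cK$.
\end{lemma}
\noindent Proof of Lemma~\ref{lem:radial}: Choose $\cK$ inside the open set $\{x\in O_0:f(x)>0\}$; then $A$ is bounded on $\cK$. Let $e$ be uniform on the unit sphere, so that $\E e=0$ and $\E ee^T$ is $1/d$ times the identity. Polar coordinates and Taylor's formula give, uniformly over $x\in\cK$ as $\rho\to0$,
\begin{align*}
m_x(\rho)-\eta(x)&=\frac{\E[\{\eta(x+\rho e)-\eta(x)\}f(x+\rho e)]}{\E f(x+\rho e)}\\
&=\frac{\nabla\eta(x)^T\nabla f(x)+\frac12f(x)\Delta\eta(x)}{d\,f(x)}\,\rho^2+o(\rho^2).
\end{align*}
Also $F_x(\rho)=a_df(x)\rho^d\{1+o(1)\}$, so $F_x^{-1}(u)^2=\{u/(a_df(x))\}^{2/d}\{1+o(1)\}$ uniformly as $u\to0$. Substitution shows that the left side of (i) is $o(u^{2/d})$ uniformly over $\cK$. It is also bounded, which proves (i). Part (ii) for $x\in\cK$ follows.

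On $\cR\setminus\cK$ we have $|\eta-1/2|\ge c$ for some $c>0$. By continuity and compactness, there is a small $\rho_0>0$ such that $|\eta(x')-\eta(x)|\le c/2$ whenever $x\in\cR$ and $\|x'-x\|\le\rho_0$. For $x\in\cR\setminus\cK$, we may thus choose $m_x$ with $|m_x(\rho)-\eta(x)|\le c/2$ for $\rho\le\rho_0$. By (A3), $F_x^{-1}(u)\le\rho_0$ when $u\le u_0:=C_0a_d\rho_0^d$, and (ii) follows for such $u$. For $u>u_0$, use $|g_x(u)-\eta(x)|\le1\le(u/u_0)^{2/d}$. \hfill$\blacksquare$

\begin{lemma}\label{lem:order}
Let $U$ be the $i$-th smallest of $n$ independent uniform variables on $(0,1)$, and let $q=\alpha_in^{-2/d}$.

\noindent(i) We have $(i/n)^{2/d}\le q\le3(i/n)^{2/d}$, $\|U^{2/d}\|_4\le Cq$, and $\E(nU/i-1)^2\le3/i$.

\noindent(ii) The function $\delta(i,n)=q^{-1}\sup_{x\in\cK}\E|g_x(U)-\eta(x)-A(x)q|$ is bounded, and it tends to zero when $i\to\infty$ and $i/n\to0$.
\end{lemma}
\noindent Proof of Lemma~\ref{lem:order}: Since $(i-1)^{1+2/d}\le(i-1)i^{2/d}$, we have $\alpha_i\ge i^{2/d}$. By the mean value theorem, $\alpha_i\le(1+2/d)i^{2/d}$, and the ratio of the two sides tends to one as $i\to\infty$. The variable $U$ has a beta distribution, with moments
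\[
\E U^k=\frac{i(i+1)\cdots(i+k-1)}{(n+1)(n+2)\cdots(n+k)}.
\]
Taking $k=8$ and using Jensen's inequality gives $\E U^{8/d}\le\{8!\,(i/n)^8\}^{1/d}\le Cq^4$. Taking $k=1,2$ gives $\E(nU/i-1)^2\le1/i+2/(n+1)\le3/i$. This proves (i).

By Lemma~\ref{lem:radial}(i),
\[
\delta(i,n)\le\E\Big[\gamma(U)\frac{U^{2/d}}q+C\,\Big|\Big(1+\frac2d\Big)\frac{U^{2/d}}q-1\Big|\Big].
\]
The variable in brackets is bounded in $L^4$ by (i), so $\delta$ is bounded. When $i\to\infty$ and $i/n\to0$, we have $nU/i\to1$ and $U\to0$ in probability. The variable in brackets then tends to zero in probability, and hence in mean by uniform integrability. \hfill$\blacksquare$

\end{document}
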